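# Computing First-Price Pacing Equilibria in Few Passes: A Dichotomy for Auction Formats

Claude

*Autonomous unpublished manuscript*

## Abstract

Large-scale solvers for first-price pacing equilibria replay a request log repeatedly and keep a few numbers for each of $M$ campaigns. Xie et al. do this for homogeneous slots by entropic smoothing. They bound the error of the equilibrium bids, or *anchors*, only in aggregate, and they ask about slot-specific click-through rates. We determine the bid-maximizing formats with finitely many outcomes in which individual anchors can be computed in few passes, for polynomially bounded data.

Suppose that every two-way tie between outcomes involves only two campaigns, as in position auctions with one discount curve. Then polylogarithmically many passes with $\widetilde O(M)$ bits give every anchor to any fixed accuracy. For every other format, in markets that also contain single-slot requests, there is a constant $C>1$ with the following property. Any randomized algorithm that keeps or exchanges $M^{2-\delta}$ bits per pass needs $M^{\delta/9-o(1)}$ passes, in the worst case, to get two thirds of the anchors within a factor $C$. With two slots and two different strictly decreasing discount curves, this holds for every constant $C$. In the same formats, every $\Lambda$-Lipschitz per-request smoothing can misplace an anchor by a factor $C$ in a market with $O(\log\Lambda)$ campaigns.

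## 1 Introduction

An ad platform scales each campaign's bid so that the campaign spends its budget or reaches its cap. Under first-price payment the resulting equilibrium bids are unique and solve a convex program [2, 3]. Xie, Tu, Gao, Zhang and Kumar [1] compute them on a production workload and propose each campaign's equilibrium bid as its price anchor. Their solver shards the requests across GPUs, sums one spend per campaign in each iteration, and needs fewer than a few hundred iterations.

They leave two issues open. Their convergence theorem and their certificate control a budget-weighted average error, although the intended diagnostics concern individual campaigns, including small ones. Their slots are also interchangeable, and slot-specific rates head their list of open theoretical questions [1, Section 7].

This paper shows that the first issue can be resolved, and finds exactly how far the resolution extends. It covers position auctions with a common discount curve. It fails, for every algorithm, once two slots are sold to ads with two different strictly decreasing curves.

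**Why a second curve matters.** Let three campaigns have rates $(3,2)$, $(6,4)$ and $(4,1)$ in the two slots of a request. The first two share a discount curve. Near equal bids, the best assignment shows either campaigns 3 and 2, or campaigns 2 and 1. These assignments tie when
$$b_1+b_2=2b_3 .$$
With homogeneous slots, a tie fixes the ratio of two bids and passes relative errors on unchanged. The tie above can average two bids. Read as $b_1-b_2=2(b_3-b_2)$, it can also double a difference. We use averaging to run a long sequential computation on tiny bid differences, and doubling to make its result visible in most of the anchors.

**Contributions.** All statements concern polynomially bounded data.

- **A guarantee for every campaign** (Section 4). Call a request *pairwise* if its two-way ties involve two campaigns. If all requests are pairwise, $\varepsilon^{-2}\,\mathrm{polylog}(M/\varepsilon)$ passes give every anchor within a factor $e^{\varepsilon}$. For the model of [1], the algorithm is essentially their update without momentum, with the sigmoid applied to log-scores.
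- **A lower bound for every other format** (Theorem 5.1). Allow one non-pairwise format together with single-slot requests. A solver with $P$ passes and $W$ bits that gets two thirds of the anchors within a suitable constant factor needs $WP^9=\Omega(M^2/\log^5M)$. For two slots and two strictly decreasing curves, the factor can be any constant. The bound is unconditional and allows unlimited local computation.
- **A lower bound for every smoothing** (Theorem 5.2). In these formats, any $\Lambda$-Lipschitz per-request allocation rule can have constant-factor bias with only $O(\log\Lambda)$ campaigns.

## 2 Related Work

**Closest work.** Xie et al. [1] prove an $O(\sqrt T)$ bound on the budget-weighted bias at temperature $T$, and a certificate in the same norm. For a single campaign, both bounds deteriorate as the inverse square root of its budget share. Afiouni and Kroer [2] extend the convex program of Conitzer et al. [3] to bid-maximizing pay-your-bid mechanisms, and conclude that this whole class is computationally tractable. Our results divide the formats of that class with finitely many outcomes by the number of passes they require. Auctions with several discount curves are the *ad types* model of Colini-Baldeschi et al. [5].

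**Substitutes and price adjustment.** Pairwise requests are those in which campaigns are substitutes. This is the payment monotonicity of [2] and the cross-effect sign of [1, Proposition 4.9]. Describing substitutes by edge directions follows Baldwin and Klemperer [6]. Our algorithm combines familiar ideas: random bid perturbations [4], price adjustment under substitutes [7], Blackwell's contraction criterion [9], and a level-set argument like that used for proportional allocation [8]. We include it to locate the boundary, and do not optimize its dependence on $\varepsilon$.

**Pass lower bounds.** We reduce from pointer chasing [10, 11, 12], a standard source of lower bounds for streaming graph problems [13]. Assadi, Karpov and Zhang [16] prove pass–space trade-offs for low-dimensional linear programs. Polynomial pass bounds are known for exact problems such as minimum cut with exponential capacities [14] and $k$-cores [15], although $k$-cores can be approximated in one pass. Hardness at high accuracy does not by itself imply our constant-factor bound, since Section 4 shows that constant accuracy is easy in all pairwise markets. Simulating linear constraints by small gadgets goes back at least to Itai [17].

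## 3 First-Price Pacing with General Formats

### 3.1 Setting and notation

There are $M$ campaigns and $N$ requests. Campaign $j$ has a budget $B_j>0$ and a bid $b_j\in(0,\mathrm{cap}_j]$. We write $x_j=\log b_j$.

Request $i$ has finitely many outcomes. Each is a vector in $\mathbb R^M_{\ge0}$ listing the key-result rates delivered to the campaigns. Let $Q_i$ be their convex hull. The *value* of the request is
$$F_i(b)=\max_{q\in Q_i}\langle b,q\rangle,$$
and the maximizers are *optimal at $b$*.

**Definition 3.1 (Equilibrium).** Bids $b$ and points $q_i\in Q_i$ *clear the budgets* if every spend $b_j\sum_iq_{ij}$ is at most $B_j$, with equality whenever $b_j<\mathrm{cap}_j$. They form a *first-price pacing equilibrium* if, in addition, each $q_i$ is optimal at $b$.

By [2, Theorem 2, Lemma 1 and Corollary 1], an equilibrium exists, and its bids are the unique minimizer $b^\star$ of
$$\mathcal L(b)=\sum_iF_i(b)-\sum_jB_j\log b_j \tag{1}$$
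subject to the caps. We call $b_j^\star$ the *anchor* of campaign $j$. For $U\ge2$, a market is *$U$-bounded* if $M$, $N$ and all rates are at most $U$, and all budgets and caps lie in $[1/U,U]$.

### 3.2 Formats

A *format* with $d$ roles is a finite set $\mathcal O\subset\mathbb Q^d_{\ge0}$. A request of this format gives the roles to distinct campaigns and chooses scale factors $r_1,\dots,r_d>0$. Outcome $o\in\mathcal O$ then delivers rate $r_lo_l$ to role $l$.

**Definition 3.2 (Pairwise).** A request or format is *pairwise* if, whenever the points optimal at some $b>0$ form an edge, the endpoints of that edge differ in exactly two coordinates.

The homogeneous requests of [1] are pairwise. Their value is $\mathrm{TopK}_K$, the sum of the $K$ largest scores $r_jb_j$, and the optimal face is an edge only when exactly two candidates tie for the last slot.

A position auction with one discount curve $\theta_1\ge\dots\ge\theta_K\ge\theta_{K+1}=0$ has value $\sum_k(\theta_k-\theta_{k+1})\mathrm{TopK}_k$. It is therefore equivalent to at most $K$ homogeneous requests, and it is also pairwise.

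The **two-curve format** has two slots and three unit-demand candidates. One has rates proportional to $(1,\theta)$, and two have rates proportional to $(1,\theta')$, for fixed rationals $0\le\theta<\theta'<1$. Lemma 5.3 shows that it is not pairwise, however close $\theta$ and $\theta'$ are.

### 3.3 Passes and bits

**Definition 3.3 (Solver).** A *$(P,W)$-solver*, with $P,W\ge1$, knows the budgets and caps, may use randomness, and has unlimited computing time. It is of one of two kinds.

- A *streaming* solver reads the requests $P$ times in a given order. It retains at most $W$ bits between consecutive requests.
- A *sharded* solver runs on two devices with unlimited memory, each holding a given part of the requests. In each of $P$ rounds, each device sends at most $W$ bits. One device then produces the output.

The solver of [1] has $W=\widetilde O(M)$. So do PACE, Adam and limited-memory BFGS. The same holds for Newton's method with Hessian–vector products, if each product is counted as a pass.

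## 4 Pairwise Markets and Their Guarantees

Throughout this section the market is $U$-bounded and all its requests are pairwise.

### 4.1 Spend moves toward rising bids

**Lemma 4.1 (Spend of a level set).** In a pairwise request, let $q$ be optimal at $b$ and $q'$ optimal at $b'$. For $t\in\mathbb R$, let $A=\{j:b_j>e^tb'_j\}$. Then
$$\sum_{j\in A}b_jq_j\ \ge\ e^t\sum_{j\in A}b'_jq'_j .$$

The proof (Appendix A.1) moves the bids along a segment. Each tie on the way transfers spend between two campaigns, and no transfer leaves $A$.

### 4.2 Scale-free smoothing

A *soft rule at temperature $\tau\in(0,1]$* maps log-bids $x$ to a point $q(x)\in Q_i$ and has two properties.

- **(R1)** We have $q(x+a\mathbf 1)=q(x)$ for all $a$. The rate $q_j$ is non-increasing in $x_k$ for $k\ne j$, and $q_j(x+ae_j)\le e^{a/\tau}q_j(x)$ for $a\ge0$.
- **(R2)** Let $h\in(0,1]$ satisfy $Me^{-h/\tau}<1$. In every coordinate, $q(x)$ is within $MUe^{-h/\tau}$ of a mixture of points, each of which is optimal at some log-bids $x'$ with $\|x'-x\|_\infty\le h$.

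**Lemma 4.2 (Two soft rules).** The following are soft rules.

(a) For a homogeneous request with $K$ slots and more than $K$ candidates,
$$q_j=r_j\,\sigma\!\left(\frac{x_j+\log r_j-c}{\tau}\right),$$
where $\sigma$ is the logistic function and $c$ makes the sigmoids sum to $K$. With at most $K$ candidates, $q_j=r_j$.

(b) For any pairwise request, the expected optimal outcome at log-bids $x+\tau Z$, where the $Z_j$ are independent with density $e^{-|z|}/2$.

The proof is in Appendix A.2.

### 4.3 A bound for every campaign

**Proposition 4.3 (Per-campaign bias).** Let $\varepsilon\in(0,1)$ and
$$\tau\le\frac{\varepsilon^2}{100\,\log U\,\log(16U^6/\varepsilon)} .$$
Suppose that log-bids $\tilde x$ and points $q_i$ clear the budgets, and that each $q_i$ satisfies (R2) at $\tilde x$. Then $\|\tilde x-x^\star\|_\infty\le\varepsilon$.

*Proof sketch.* Consider the total budget of the campaigns whose log-bid error exceeds $t$. By Lemma 4.1, it grows by a factor of about $e^t$ whenever $t$ drops by about $\tau\log(U/\varepsilon)$. A single error above $\varepsilon$ would force more budget than the market has. The full proof is in Appendix A.3. ∎

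The proposition also applies to the smoothed equilibrium of [1] itself, provided that each request's temperature and threshold satisfy $T_i\le\tau c_i/2$ (Appendix A.2).

**Theorem 4.4 (Few passes suffice).** For $\varepsilon\in(0,1)$, there is a deterministic solver of either kind, with
$$P=O\big(\varepsilon^{-2}\log^3(U/\varepsilon)\big),\qquad W=O\big(M\log(U/\varepsilon)\big),$$
that returns every anchor of every $U$-bounded pairwise market within a factor $e^{\varepsilon}$.

The solver starts at the caps. With $\alpha=\tau/(1+\tau)$, it repeats the update
$$x_j\leftarrow\min\Big\{\log\mathrm{cap}_j,\ x_j+\alpha\log\frac{B_j}{e^{x_j}V_j(x)}\Big\},\qquad V_j(x)=\max\Big\{U^{-3},\sum_iq_{ij}(x)\Big\}. \tag{2}$$
The proof is in Appendix A.4.

## 5 Lower Bounds for Every Other Format

Fix a format $\mathcal O$ that is not pairwise. An *$\mathcal O$-market* consists of requests of this format and of single-slot requests with at most two candidates. In all our markets, each campaign plays at most one role of $\mathcal O$. In the two-curve format, each campaign therefore has a fixed ad type. Hidden constants depend only on $\mathcal O$ and on the factor $C$ below.

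**Theorem 5.1 (Polynomially many passes are necessary).** There is a constant $C>1$ for which the following holds for all large $M$. Suppose that on every $M^{O(1)}$-bounded $\mathcal O$-market with $M$ campaigns, a $(P,W)$-solver returns, with probability at least $3/4$, at least two thirds of the anchors within a factor $C$. Then
$$W\,P^9=\Omega\big(M^2/\log^5M\big).$$
For the two-curve format, this holds for every constant $C>1$.

Thus $\widetilde O(M)$ bits require $M^{1/9-o(1)}$ passes. Polynomially many passes do suffice, by subgradient descent. Indeed, the anchors lie in the box $U^{-3}\le b_j\le\mathrm{cap}_j$, where (1) is Lipschitz and strongly convex with polynomially bounded constants.

The second bound concerns smoothing directly. A *smoothing* gives each request a continuous map from its candidates' bids to $Q_i$, which depends on that request alone. It is *$\Lambda$-Lipschitz* if moving one bid by $a$ within $[1,2]$ changes each rate by at most $\Lambda a$ times the request's largest rate. A *smoothed equilibrium* is a bid vector that clears the budgets under these maps.

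**Theorem 5.2 (Every smoothing is biased).** Let $C$ be as in Theorem 5.1, and let $\Lambda$ be large. For every $\Lambda$-Lipschitz smoothing, some $\Lambda^{O(1)}$-bounded $\mathcal O$-market with $O(\log\Lambda)$ campaigns has a smoothed equilibrium in which a bid differs from its anchor by more than a factor $C$.

For comparison, the rules of Lemma 4.2 are $O(1/\tau)$-Lipschitz. In $\Lambda^{O(1)}$-bounded pairwise markets, Proposition 4.3 gives every campaign a log-bid error of $O(\log\Lambda/\sqrt\Lambda)$ at Lipschitz constant $\Lambda$.

The theorems are proved in Appendices B.5 and B.6, from the four lemmas that follow.

### 5.1 A tie among three bids

**Lemma 5.3 (Hinge request).** There are a request of format $\mathcal O$, rational vectors $q\ge0$ and $\gamma$, and a constant $\varrho>0$ such that
$$F(b)\ \ge\ \langle q,b\rangle+[\langle\gamma,b\rangle]_+ \tag{3}$$
for all $b>0$, with equality when $\max_lb_l\le(1+\varrho)\min_lb_l$. The positive entries of $\gamma$ sum to $1$, the negative entries sum to $-1$, and after renumbering the roles $\lambda:=\gamma_1\in(0,1)$.

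The two-curve format is not pairwise. For it, we can take $\gamma=(\lambda,1-\lambda,-1)$, $q_1=0$ and $q_3=1$.

The proof is in Appendix B.1. We write $\mu=\min\{\lambda,1-\lambda\}$.

### 5.2 Amplifying a small difference

**Lemma 5.4 (Amplifier).** There is a constant $g>0$, arbitrarily large for the two-curve format, with the following property. Let ref and out be campaigns with caps at most $2$, and let $\eta\to0$. One can add $O(\log(1/\eta))$ campaigns, one of which is the *readout*, and as many requests. Their nonzero data depend only on $\eta$ and lie between $\eta^{O(1)}$ and $O(1)$. Moreover:

(i) The new requests have total value at most $\eta^2$ at all bids within the caps.

(ii) Suppose that in the enlarged market $b^\star_{\rm ref}=1+o(1)$ and $b^\star_{\rm out}-b^\star_{\rm ref}=(\chi+o(1))\eta$, where $\chi\in\{0,1\}$. Then the readout's anchor is $1+o(1)$ if $\chi=0$, and at least $1+g-o(1)$ if $\chi=1$.

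(iii) Both claims survive changing the new budgets by factors $1+o(1)$. One can also add up to $1/\eta$ further campaigns that, under the hypothesis of (ii), all have the readout's anchor.

The proof is in Appendix B.2. Theorems 5.1 and 5.2 hold for any $C$ with $1<C<\sqrt{1+g}$.

### 5.3 Markets evaluate circuits

A *circuit* is an ordered set of nodes. A *source* has a given value in $[0,1]$. Every other node $u$ has a nonempty set of *gates*. A gate is a pair $(v,w)$ of earlier nodes, possibly equal, and
$$y_u=\max_{(v,w)}\big\{(1-\lambda)y_v+\lambda y_w\big\}.$$
One source is called ref, and one non-source is called out. The circuit *outputs* $\chi\in\{0,1\}$ if $y_{\rm out}-y_{\rm ref}=\chi\mu/2$.

**Lemma 5.5 (Simulation).** Let $M$ be large. A circuit with at most $M/(20(d+1))$ nodes can be turned into an $M^{O(1)}$-bounded $\mathcal O$-market with $M$ campaigns, with the following properties.

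- If the circuit outputs $\chi$, at least $0.9M$ campaigns share one anchor. It is $1+o(1)$ if $\chi=0$, and at least $1+g-o(1)$ if $\chi=1$.
- Budgets and caps do not depend on the gates. If the gates are split between two devices, each device can build its part of the requests without communication.

The proof (Appendix B.3) uses (3) as a penalty for violating a gate.

### 5.4 Circuits chase pointers

In pointer chasing, Alice holds $f_A:[R]\to[R]$ and Bob holds $f_B:[R]\to[R]$. Put $z_0=1$ and $z_t=f_t(z_{t-1})$, where $f_t=f_A$ for odd $t$ and $f_t=f_B$ for even $t$. We use the following result.

**Theorem 5.6 (Mao, Yang and Zhang [12, Theorem 1.2]).** Suppose that a deterministic protocol with $L-1$ rounds, in which Alice speaks first, computes the parity of $z_L$ with probability at least $2/3$ on uniformly random $f_A,f_B$. Then it communicates $\Omega(R/L)$ bits.

**Lemma 5.7 (Encoding).** Let $\ell=\lceil\log_2M\rceil$, $k=\lceil2L\ell/\mu\rceil$ and $R=2kD^2$, where $D\ge1$ is an integer with $2kD\le M$. There is a circuit with $O(Lk^3D)$ nodes that outputs the parity of $z_L$ for a $1-o(1)$ fraction of the pairs $(f_A,f_B)$, as $M\to\infty$. Its nodes and source values are fixed. Its gates split into a set determined by $f_A$ and a set determined by $f_B$.

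*Proof sketch.* There are far more pointers than nodes, so a pointer is stored through its hash values. A gate reads only two of them. It can therefore give a wrong pointer a constant fraction of the true signal, and repeating this would close the gap between them exponentially fast. We perform each lookup with $k$ disjoint pairs of hashes and average the results. A wrong cell is raised in at most $\ell$ of these lookups, so the gap shrinks by only $O(\ell/k)$ per step. The full proof is in Appendix B.4. ∎

## 6 Discussion

**Limitations.** The lower bounds are worst-case and asymptotic, and the order or sharding of the requests is adversarial. The campaigns with hard anchors form a large majority by count but hold a polynomially small share of the budget. The results are thus consistent with aggregate guarantees like those of [1]. They do not apply to homogeneous slots, where Section 4 strengthens those guarantees.

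**Open theoretical questions.** (i) The exponent $1/9$ is not optimized, and we do not know the right one. (ii) Theorem 5.1 says nothing once $W$ reaches $M^2$, roughly the size of a dense Hessian. Do two slots remain hard in that regime? (iii) Does the bound hold when requests are assigned to devices at random?

## 7 Conclusion

Every bid-maximizing first-price format considered here has a convex pacing program, but the cost of computing individual anchors depends on the format's ties. For polynomially bounded data and near-linear memory, pairwise formats need polylogarithmically many passes at any fixed accuracy. Every other format, together with single-slot requests, needs polynomially many passes at some fixed accuracy. With two slots and two strictly decreasing discount curves, this is so for every constant approximation factor.

## Appendix A: Deferred Proofs for Section 4

### A.1 Proof of Lemma 4.1

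Scaling $b'$ does not change its optimal points, so we may take $t=0$. By linearity, we may take $q$ and $q'$ to be vertices. By continuity, it suffices to prove the inequality for the same $A,q,q'$ after arbitrarily small changes of $b$ and $b'$.

First scale $b'$ up slightly, so that $b_j>b'_j$ on $A$ and $b_j<b'_j$ off $A$. Then move $b$ and $b'$ to generic interior points of the normal cones of $q$ and $q'$. The segment from $b'$ to $b$ now avoids all normal cones of codimension at least two. Along it, the optimal vertex changes finitely often, each time across an edge.

Between changes, the spend of $A$ does not decrease, since its bids rise. Consider a change at bids $\bar b$, and let $e$ be the new vertex minus the old one. Then
$$\langle\bar b,e\rangle=0,\qquad\langle b-b',e\rangle>0 .$$
Since the request is pairwise, $e$ has exactly two nonzero entries, $e_j>0>e_k$. The equality says that $j$ gains exactly the spend that $k$ loses. The inequality rules out the case $k\in A$, $j\notin A$. Hence the spend of $A$ never decreases. ∎

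### A.2 Proof of Lemma 4.2

**Rule (a).** The case of at most $K$ candidates is immediate. Otherwise, the threshold $c$ shifts by $a$ when $x$ shifts by $a\mathbf1$, and it is non-decreasing in each $x_k$. Together with $\sigma(z+a)\le e^a\sigma(z)$ for $a\ge0$, this gives (R1).

For (R2), move every log-score within $h$ of $c$ onto $c$. Suppose that $n_0$ candidates are then tied at $c$ and $n_+$ lie above it. Round the probabilities of the untied candidates to $0$ or $1$. The total change is at most $Me^{-h/\tau}<1$.

The integer $K-n_+$ therefore differs by less than one from the total mass of the tied candidates, so it lies in $[0,n_0]$. Adjust the tied probabilities, by at most $Me^{-h/\tau}$ in total, so that they sum to $K-n_+$. The result is optimal at the moved scores. Since rates are at most $U$, (R2) follows.

The same rounding applies to the rule $\sigma((s_j-c_i)/T_i)$ of [1] when $T_i\le\tau c_i/2$. A score outside $[e^{-h}c_i,e^hc_i]$ then has a logit of absolute value at least $2(1-e^{-h})/\tau\ge h/\tau$.

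**Rule (b).** The optimal outcome is almost surely unique, and shift invariance is clear. Suppose that it is unique at both $x'$ and $x'+ae_k$, where $a>0$. For $j\ne k$ and small $\epsilon>0$, apply Lemma 4.1 with $t=0$ to the log-bids $x'+\epsilon e_j$ and $x'+ae_k$. Here $A=\{j\}$. Letting $\epsilon\to0$ shows that raising $x'_k$ does not raise the rate of $j$, and taking expectations gives the monotonicity in (R1).

Shifting $x_j$ by $a$ multiplies the density of $x+\tau Z$ by at most $e^{a/\tau}$, which completes (R1). For (R2), condition on the event $\|\tau Z\|_\infty\le h$, whose complement has probability at most $Me^{-h/\tau}$. ∎

### A.3 Proof of Proposition 4.3

Put $\delta=\tilde x-x^\star$, $\tilde b=e^{\tilde x}$ and $h=\varepsilon^2/(100\log U)$. Replacing each $q_i$ by its mixture from (R2) changes the total spend of any set of campaigns by at most
$$\zeta:=U^5e^{-h/\tau}\le\frac{\varepsilon}{16U}.$$

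**Step 1 (a recursion).** Let $G_+(t)$ be the total budget of $\{j:\delta_j>t\}$, and let $G_-(t)$ be that of $\{j:\delta_j<-t\}$. We claim that both functions satisfy
$$G(t-2h)\ \ge\ e^{t-2h}\big(G(t)-\zeta\big)\qquad(t\ge2h). \tag{4}$$

Let $q$ be optimal for request $i$ at log-bids $x'$ with $\|x'-\tilde x\|_\infty\le h$, and let $q_i^\star$ be the equilibrium allocation. The set $\{j:x'_j-x^\star_j>t-h\}$ contains $\{\delta_j>t\}$ and is contained in $\{\delta_j>t-2h\}$. Lemma 4.1 gives
$$e^{h}\sum_{\delta_j>t-2h}\tilde b_jq_j\ \ge\ e^{t-h}\sum_{\delta_j>t}b^\star_jq^\star_{ij}.$$
Average over the mixture and sum over $i$. Campaigns with $\delta_j>t$ are below their caps at $b^\star$, so they spend their budgets there. No campaign overspends at $\tilde b$. Thus $G_+(t-2h)+\zeta\ge e^{t-2h}G_+(t)$, which implies (4).

Exchanging $x'$ and $x^\star$ in Lemma 4.1 gives
$$\sum_{\delta_j<-t+2h}b^\star_jq^\star_{ij}\ \ge\ e^{t-2h}\sum_{\delta_j<-t}\tilde b_jq_j .$$
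Campaigns with $\delta_j<-t$ are below their caps at $\tilde b$ and spend their budgets there. Averaging and summing gives (4) for $G_-$.

**Step 2 (growth).** Suppose that $G(\varepsilon)>0$ for one of the two functions. Then $G(t)\ge1/U$ for all $t\le\varepsilon$. Since $2h\le\varepsilon/8$, inequality (4) gives
$$G(t-2h)\ge e^{3\varepsilon/8}(1-\varepsilon/16)\,G(t)\ge e^{\varepsilon/4}G(t)\qquad(\varepsilon/2\le t\le\varepsilon).$$
Starting at $t=\varepsilon$, we can apply this at least $\varepsilon/(4h)$ times. So $G$ reaches $U^{-1}e^{\varepsilon^2/(16h)}>U^2$, which exceeds the total budget. ∎

### A.4 Proof of Theorem 4.4

Choose the largest $\tau$ that Proposition 4.3 allows for accuracy $\varepsilon/2$. The second argument of the minimum in (2) equals
$$(1-\alpha)x_j-\alpha\log V_j(x)+\alpha\log B_j .$$
By (R1) and the identity $1-\alpha=\alpha/\tau$, this expression is non-decreasing in every coordinate. Adding $a\mathbf1$ to $x$ increases it by $(1-\alpha)a$. Hence (2) is a $(1-\alpha)$-contraction in the maximum norm.

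Its fixed point satisfies $\tilde b_j=\min\{\mathrm{cap}_j,B_j/V_j\}$. Below the cap we have $V_j\ge U^{-2}$, so the floor in $V_j$ is inactive. The fixed point therefore clears the budgets, and by Proposition 4.3 it is within $\varepsilon/2$ of $x^\star$.

Since $\tilde b_j\ge U^{-3}$, the initial distance to the fixed point is at most $4\log U$. It falls to $\varepsilon/4$ in $O(\tau^{-1}\log(U/\varepsilon))$ steps.

Each step needs one pass to accumulate the $M$ sums $\sum_iq_{ij}$. Because $V_j\ge U^{-3}$, numbers of $O(\log(U/\varepsilon))$ bits keep the rounding error below $\alpha\varepsilon/4$ per step. By contraction, the accumulated rounding error is at most $\varepsilon/4$. ∎

## Appendix B: Deferred Proofs for Section 5

### B.1 Proof of Lemma 5.3

Let the edge $[o,o']$ be the optimal face at some $r>0$, where $o'-o$ has at least three nonzero entries. We may take $r$ rational, and we use it as the vector of scale factors. Put $q_l=r_lo_l$ and $\gamma_l=r_l(o'_l-o_l)$.

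The right side of (3) is the larger of the values of $o$ and $o'$, so (3) holds everywhere. At $b=\mathbf1$, every other vertex is strictly worse. Equality therefore holds near $\mathbf1$, and by homogeneity on a cone of the stated form.

The entries of $\gamma$ sum to zero, and one sign occurs at least twice. Exchanging $o$ and $o'$ if necessary, we may assume that this sign is positive. Rescale $r$ so that the positive entries sum to $1$, and renumber the roles so that $\gamma_1>0$.

For the two-curve format, choose a rational $\lambda\in(\theta,\theta')$ and put $\beta=(1-\lambda)/(1-\theta')>1$. Give roles 1, 2 and 3 the rates
$$(\lambda/\theta',\ \lambda),\qquad(\beta,\ \beta\theta'),\qquad(1,\ \theta).$$
Write $(l,l')$ for the assignment with role $l$ in the first slot and role $l'$ in the second. At $b=\mathbf1$, the assignments $(3,2)$ and $(2,1)$ have the same value, $1+\beta\theta'=\beta+\lambda$. The others are strictly worse:

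| Assignment | Value | Reason |
|---|---|---|
| $(2,3)$ | $\beta+\theta$ | $\theta<\lambda$ |
| $(1,2)$ | $\lambda/\theta'+\beta\theta'$ | $\lambda<\theta'$ |
| $(3,1)$ and $(1,3)$ | at most $1+\lambda$ | $\beta>1$ |
| at most one slot filled | at most $\beta$ | $\lambda>0$ |

Thus the optimal face is an edge, with $q=(0,\beta\theta',1)$ and $\gamma=(\lambda,1-\lambda,-1)$. ∎

### B.2 Proof of Lemma 5.4

**Step 1 (operations).** We create campaigns, called *followers*, one at a time. Each has a defining request whose other candidates are earlier campaigns. Each also has a target bid $t$, at which the value of that request has a kink in the follower's bid, with left slope $q^-$ and right slope $q^+$.

- **Copy of $u$.** The request has one slot, and the follower and $u$ both have rate $1$. Here $t=b_u$, $q^-=0$ and $q^+=1$.
- **Lever on $(u,v)$.** The follower takes role 1 of the hinge request. Fresh copies of $v$ take the roles with $\gamma_l<0$, and fresh copies of $u$ take the rest. Here $t=b_u+(b_v-b_u)/\lambda$, $q^-=q_1$ and $q^+=q_1+\lambda$.
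- **Mix of $(u,v)$**, for the two-curve format only. The follower takes role 3, and fresh copies of $u$ and $v$ take roles 1 and 2. Here $t=\lambda b_u+(1-\lambda)b_v$, $q^-=0$ and $q^+=1$.

By Lemma 5.3, the slopes of a lever or mix are as stated whenever $t$, $b_u$ and $b_v$ are within a factor strictly below $1+\varrho$ of each other.

**Step 2 (schedule).** If every follower meets its target, then each bids
$$b_{\rm ref}+c\,(b_{\rm out}-b_{\rm ref})/\eta,$$
where its *offset* $c$ is known in advance. In particular, $c_{\rm ref}=0$ and $c_{\rm out}=\eta$.

Fix a small constant $g_0\le\lambda\varrho/2$. For a general format put $g=g_0$. For the two-curve format, let $g\ge g_0$ be arbitrary. Start with $(u,v)=({\rm ref},{\rm out})$, and repeat the following while $c_v\le g$:

- If $c_v-c_u\le g_0$, replace $v$ by a lever on $(u,v)$.
- Otherwise, replace $u$ by a mix of $(u,v)$.

The final $v$ is the readout. When $g=g_0$, no mix occurs.

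A lever divides the gap $c_v-c_u$ by $\lambda$, and a mix multiplies it by $\lambda$, so the gap never exceeds $g_0/\lambda$. After $O(\log(1/\eta))$ initial levers, the two operations alternate. Each mix raises $c_u$ by at least $(1-\lambda)g_0$, so only $O(1)$ further steps occur. All offsets lie in $[0,g+g_0/\lambda]$, and the readout's offset exceeds $g$.

Under the hypothesis of (ii), offset $c$ corresponds to the bid $1+\chi c+o(1)$. The condition on $\varrho$ in Step 1 therefore holds. All targets lie in a fixed interval $[t_-,t_+]$ that contains $[1,1+g+g_0/\lambda]$ in its interior.

We can choose this interval so that $t_->0$ and $t_+q^-<t_-q^+$ for every operation used. For a general format, this is achieved by taking $g_0$ small. For the two-curve format, it is automatic because $q^-=0$ in all three operations.

**Step 3 (weights and budgets).** Let $\bar r$ bound the rates in the requests of Step 1. For a sufficiently small constant $\kappa\in(0,1/2]$, each operation has a constant $\nu$ with
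$$t_+(q^-+2\bar r\kappa)<\nu<t_-q^+ . \tag{5}$$
Multiply all rates in the $m$th defining request by $w_m=\eta^2\kappa^m$. Give the $m$th follower the budget $\nu w_m$ and the cap $t_++1$. The further campaigns in (iii) are copies of the readout, each with $\eta$ times the next unused weight.

The weights sum to at most $2\kappa\eta^2$, which gives (i) for small $\kappa$. Outside its defining request, a follower of weight $w$ can receive a total rate of at most $2\bar r\kappa w$.

**Step 4 (followers meet their targets).** We argue by induction in the order of creation. Consider a follower with weight $w$, target $t$ and equilibrium bid $b$, and hold all other bids at equilibrium. The value of its defining request is convex in its bid, and the rate it receives there is a subgradient.

If $b>t$, it receives a rate of at least $wq^+$. By (5), it then overspends.

If $b<t$, its total rate is at most $w(q^-+2\bar r\kappa)$. By (5), it then underspends while below its cap.

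Both cases contradict Definition 3.1, so $b=t$. This proves (ii). The inequalities in (5) hold with constant slack, which proves (iii). ∎

### B.3 Proof of Lemma 5.5

**Construction.** Put $\bar B=M^4$ and $\eta=M^{-7}$. For each node $u$, create a campaign $u$ and $d$ *ports* $u^1,\dots,u^d$. Define test bids by giving $u$ and all its ports the bid
$$b^\circ_u=1+2\eta y_u/\mu .$$
There are four kinds of requests.

1. For each gate $(v,w)$ of a node $u$, add a hinge request. Role 1 goes to $w^1$, each role $l$ with $\gamma_l<0$ goes to $u^l$, and every other role $l$ goes to $v^l$. Its *linear part* is the term $\langle q,b\rangle$ in (3).
2. For each port $u^l$, add a single-slot request in which $u$ and $u^l$ have rate $2$. Its value is the linear part $b_u+b_{u^l}$, plus $|b_u-b_{u^l}|$. The first device holds these requests.
3. On each device, add a one-candidate request for each of these campaigns. Choose its rate so that the campaign's total linear coefficient on that device is $\bar B/2$. This rate is positive for large $M$, because there are at most $M^3$ gates.
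4. On the first device, add one more one-candidate request for out, of rate $1/(2M)$.

The campaign of a source $u$ has cap $b_u^\circ$ and budget $\bar B^2$. It cannot spend that much, so it bids its cap. All other node campaigns and all ports are called *free*. They have cap $2$ and budget $\bar B$.

Finally, attach the amplifier of Lemma 5.4 to ref and out, on the first device. Add copies of the readout until there are $M$ campaigns. At least $0.9M$ campaigns are such copies.

All data are polynomially bounded. Budgets and caps do not depend on the gates, and each device uses only its own gates.

**Comparison with the test bids.** Let $\Phi(b)\ge0$ be the sum of the terms $[\langle\gamma,b\rangle]_+$ over all gates and the terms $|b_u-b_{u^l}|$ over all ports. At the test bids, a gate has
$$\langle\gamma,b^\circ\rangle=\frac{2\eta}{\mu}\big((1-\lambda)y_v+\lambda y_w-y_u\big)\le0,$$
so $\Phi(b^\circ)=0$.

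Hold all non-free bids at equilibrium. By (3), as a function of the free bids,
$$\mathcal L(b)\ \ge\ \text{const}+\bar B\sum_{j\text{ free}}(b_j-\log b_j)+\Phi(b)+\frac{b_{\rm out}}{2M}+E(b),$$
with equality at $b^\circ$. Here $E(b)\in[0,\eta^2]$ is the value of the amplifier's requests.

We have $s-\log s\ge1$ for all $s>0$, and $b_j^\circ-\log b_j^\circ=1+O(\eta^2)$. Put $\Delta=b^\star_{\rm out}-b^\circ_{\rm out}$. Since $b^\star$ minimizes (1),
$$\Phi(b^\star)+\frac{\Delta}{2M}\le O(M\bar B\eta^2). \tag{6}$$

**Propagation.** Since $|\gamma_l|\le1$, every gate $(v,w)$ of $u$ satisfies
$$(1-\lambda)b^\star_v+\lambda b^\star_w-b^\star_u\le\Phi(b^\star).$$
Apply this to a gate that attains $y_u$. It shows that $b^\circ_u-b^\star_u$ exceeds the largest such difference at an earlier node by at most $\Phi(b^\star)$. The difference is zero at sources, so $-\Delta\le M\Phi(b^\star)$.

For either sign of $\Delta$, the left side of (6) is therefore at least $|\Delta|/(2M)$. Hence $|\Delta|=O(M^6\eta^2)=o(\eta)$.

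If the circuit outputs $\chi$, it follows that $b^\star_{\rm out}-b^\star_{\rm ref}=(\chi+o(1))\eta$ and $b^\star_{\rm ref}=1+o(1)$. Lemma 5.4 completes the proof. ∎

### B.4 Proof of Lemma 5.7

**Hashes.** Put $n=2kD$ and identify $[R]$ with $\{0,\dots,D-1\}\times\mathbb Z_n$. For $i=1,\dots,2k$, let
$$\pi_i(a)=a_2+ia_1\bmod n .$$
Each $\pi_i$ is exactly $D$-to-one.

Distinct pointers agree under at most one $\pi_i$. Indeed, agreement under $i\ne i'$ makes $(i-i')(a_1-a'_1)$ a multiple of $n$ of absolute value less than $n$. This forces $a_1=a'_1$, and then $a=a'$.

Call two distinct pointers *neighbors* if they agree under some $\pi_i$. Every pointer has fewer than $n$ neighbors.

Call $(f_A,f_B)$ *good* if the following holds for both functions $f$, every pointer $z$, every $i$ and every $v\in\mathbb Z_n$: at most $\ell$ neighbors $a$ of $z$ satisfy $\pi_i(f(a))=v$. For random $f$, the values $\pi_i(f(a))$ are independent and uniform. A union bound shows that the probability of not being good is at most
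$$2\cdot R\cdot2k\cdot n\cdot\binom n\ell n^{-\ell}\le\frac{2M^4}{\ell!}=o(1).$$

**Averaging.** Start with one leaf of weight $1$. As in Tunstall's code [18], repeatedly split a heaviest leaf in the proportions $\lambda$ and $1-\lambda$, until there are $k$ leaves. Every leaf has at least $\mu$ times the largest weight, so all the weights $\omega_m$ are at most $1/(\mu k)$. The tree computes the $\omega$-weighted average of $k$ values with $k-1$ nodes of one gate each.

**The circuit.** Layer $t\in\{0,\dots,L\}$ has a node $y_t(i,v)$ for each $i\le2k$ and $v\in\mathbb Z_n$. Layer $0$ consists of sources, with value $1$ if $v=\pi_i(z_0)$ and value $0$ otherwise. For $m\le k$, write
$$\phi_{t,m}(a)=(1-\lambda)\,y_t\big(2m-1,\pi_{2m-1}(a)\big)+\lambda\,y_t\big(2m,\pi_{2m}(a)\big),$$
which is the value of a single gate. For $t\ge1$, define
$$y'_t(i,v,m)=\max\Big(\{0\}\cup\{\phi_{t-1,m}(a):\pi_i(f_t(a))=v\}\Big),\qquad y_t(i,v)=\sum_{m=1}^k\omega_m\,y'_t(i,v,m).$$
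The term $0$ is a gate on a source of value zero.

Let ref be a source of value $1-\mu/2$. Let out be the maximum of $y_{\rm ref}$ and of $\phi_{L,1}(a)$ over all odd $a\in[R]$.

There are $O(Lk^2n)=O(Lk^3D)$ nodes. Only the gates of the nodes $y'_t$ depend on the input, and they depend on $f_t$ alone.

**Correctness.** Let the input be good. All values lie in $[0,1]$. We claim that
$$y_t\big(i,\pi_i(z_t)\big)=1,\qquad y_t(i,v)\le\frac{t\ell}{\mu k}\quad\text{for }v\ne\pi_i(z_t).$$
This holds for $t=0$. For $t\ge1$, the pointer $a=z_{t-1}$ gives $y'_t(i,\pi_i(z_t),m)=1$ for every $m$, which proves the equality.

Now let $v\ne\pi_i(z_t)$. Every $a$ with $\pi_i(f_t(a))=v$ differs from $z_{t-1}$. By induction,
$$\phi_{t-1,m}(a)\le\frac{(t-1)\ell}{\mu k}$$
unless $a$ agrees with $z_{t-1}$ under $\pi_{2m-1}$ or $\pi_{2m}$. At most $\ell$ of these pointers are neighbors of $z_{t-1}$, and each neighbor causes an exception for only one $m$. The exceptional indices $m$ thus have total weight at most $\ell/(\mu k)$, which proves the claim.

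By the choice of $k$, we have $y_L(i,v)\le1/2$ whenever $v\ne\pi_i(z_L)$. So $\phi_{L,1}(z_L)=1$. Any other pointer agrees with $z_L$ under at most one of $\pi_1$ and $\pi_2$, so it has $\phi_{L,1}(a)\le1-\mu/2$. The circuit therefore outputs the parity of $z_L$. ∎

### B.5 Proof of Theorem 5.1

Fix $C$ with $1<C<\sqrt{1+g}$. For the two-curve format, $g$ can be chosen after $C$. If $P>M^{2/9}$, there is nothing to prove.

Otherwise, put $L=2P+4$, take $k=\Theta(P\log M)$ as in Lemma 5.7, and let
$$D=\big\lfloor c_1M/(Lk^3)\big\rfloor .$$
Here $c_1>0$ is a constant small enough for the circuit to meet the size limit of Lemma 5.5. Since $Lk^3=o(M)$, we have
$$R=2kD^2=\Theta\!\left(\frac{M^2}{P^7\log^5M}\right).$$

Alice and Bob build their parts of the market by Lemmas 5.7 and 5.5, and then run the solver. For a sharded solver, each round becomes two messages. For a streaming solver, Alice's requests come first, and the memory state is sent whenever the owner of the current request changes. In both cases they use at most $2P$ messages of $W$ bits, with Alice speaking first.

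Suppose that the input is good and the solver succeeds. At least $0.9M$ campaigns share one anchor, and at least $2M/3$ estimates are accurate. More than half of all estimates are then within a factor $C$ of the shared anchor, and so is their median.

That anchor is $1+o(1)$ or at least $1+g-o(1)$, according to the parity of $z_L$. Comparing the median with $\sqrt{1+g}$ therefore reveals the parity, which is announced with one more bit.

The protocol has at most $L-1$ rounds. It succeeds on uniform inputs with probability at least $3/4-o(1)$, and we can fix its random coins without lowering this probability. Theorem 5.6 gives $2PW+1=\Omega(R/L)$, and hence
$$W=\Omega\!\left(\frac{M^2}{P^9\log^5M}\right).\qquad∎$$

### B.6 Proof of Theorem 5.2

Put $\eta=\Lambda^{-2}$. The first market has two campaigns, ref and out, with caps $1$ and budgets $1$, together with the amplifier of Lemma 5.4. By part (i) of that lemma, ref and out underspend under any allocation. They therefore bid their caps in every equilibrium, smoothed or not. By part (ii), the readout's anchor is $1+o(1)$.

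This market has a smoothed equilibrium $\hat b$. To see this, apply Brouwer's theorem to the map
$$b_j\mapsto\min\Big\{\mathrm{cap}_j,\ B_j\Big/\sum_iq_{ij}(b)\Big\},$$
with $B_j/0=\infty$. The map is continuous and bounded away from zero.

For the second market, raise the cap and the bid of out to $1+\eta$, and keep all other bids at $\hat b$. The campaign out appears only in the requests that define its copies. By the Lipschitz bound, the spend of each such copy changes by $O(\Lambda\eta)$ times its budget. No other follower's spend changes. Add each change to the corresponding budget.

The resulting bids are a smoothed equilibrium of the second market. Its budgets differ from the original ones by factors $1+O(1/\Lambda)$. By parts (ii) and (iii) of Lemma 5.4, its readout has an anchor of at least $1+g-o(1)$.

The readout thus has the same smoothed bid in two markets where its anchors differ by a factor of at least $1+g-o(1)>C^2$. In one of the two markets, that bid is off by more than a factor $C$. ∎
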